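\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}^p_{>}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MIN}{\mathrm{MIN}}
\newcommand{\MAX}{\mathrm{MAX}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Approximation Quality of Scalarizations\\ in Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well the optimal solutions of an arbitrary scalarization approximate multiobjective optimization problems in the worst case. Helfrich, Herzel, Ruzika, and Thielen bounded this quality in terms of level sets, proved their bound tight for weighted norms, and asked whether it is tight for all weighted scalarizations. We replace the bound by an identity. It holds for every scalarization and every combination of minimization and maximization objectives, and it shows that, for $p$ objectives, instances with $p+1$ solutions determine the worst case.

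The question has a negative answer: a weighted scalarization can have quality one while the bound is infinite. We prove that the bound is tight for quasiconvex functions in minimization, and for weighted homothetic functions that are semialgebraic or have a finite bound. For weighted signomials, we express the quality through the faces of the Newton polytope.

We further quantify the transformation theorem of the same authors, by which minimization and maximization can be approximated equally well. For fixed $p\ge2$, $\varepsilon\le1$, and objective values in $[1,R]$ with $R\ge24$, the least degree of a polynomial scalarization of quality $1+\varepsilon$ is of order $1/\sqrt{\varepsilon}$, $(\ln R)/\sqrt{\varepsilon}$, or $\sqrt{R/\varepsilon}$, according to whether zero, one, or at least two objectives are maximized.
\end{abstract}

\noindent\textbf{Keywords:} Multiobjective Optimization, Approximation, Weighted Scalarizations, Polynomial Scalarizations

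\section{Introduction}\label{sec:intro}

An optimization problem with several conflicting objectives can have exponentially or infinitely many nondominated images. One therefore often settles for an \emph{approximation set}, in which every feasible solution is matched in all objectives up to a given factor. A common source of such sets is a \emph{scalarization}, that is, a family of monotone functions each of which merges the objectives into a single one. Choosing one optimal solution per function produces a set of solutions, and the worst factor that can arise in this way is the \emph{approximation quality} of the scalarization. For the weighted sum and $p\ge2$ objectives, it equals $p$ if all objectives are minimized and is infinite otherwise.

\citet{HHRT} developed a general theory of this quantity. Their central estimate bounds the quality of any scalarization by the extent of its level sets. Their transformation theorem moves guarantees between minimization and maximization by replacing objectives with their reciprocals. The estimate, however, can be infinite for a scalarization of quality one, and the transformation turns linear functions into rational ones.

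This leaves several \emph{basic questions}. What is the true quality of a given scalarization? Under which conditions does it agree with the level set bound, and does it always do so for weighted scalarizations? Can the reciprocals be avoided by using polynomials, and what degree does this require? We answer these questions in this paper.

\subsection{Related Work}

The existence of $(1+\varepsilon)$-approximation sets of polynomial size goes back to \citet{PY}; see \citet{HRT} for a survey of the field. For minimization problems, \citet{GRSW} obtain approximation sets from weighted sums and weighted norms. \citet{BRTV} give a tight multi-factor analysis of the weighted sum and prove that it fails for maximization. \citet{Bachtler} records that their guarantee holds without an additive error if all supported solutions are used. \citet{cones} study biobjective minimization with larger ordering cones.

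Each of these results concerns particular scalarizations. The closest work to ours, and the strongest general one that we know of, is \citet{HHRT}. Besides the transformation theorem (Theorem~3.6 there) and the level set bound (Theorems~4.4 and~5.3), it shows that the bound is tight for weighted monotone norms and their differences (Theorems~5.5 and~5.8). It also gives a scalarization, not of weighted type, for which the bound is not tight (Example~4.6). Its final section asks for conditions that imply tightness, whether general weighted scalarizations satisfy them, for a component-wise version of the theory, and for tractable scalarizations in the presence of maximization objectives.

\subsection{Our Contribution}

Our main result, Theorem~\ref{thm:exact}, is an exact formula for the quality of every scalarization. It differs from the level set bound by the interchange of a supremum and an infimum. The proof is short and builds on two arguments of \citet{HHRT}: we apply their upper bound to truncated level sets, and we show that instances of the shape they use for norms are extremal for all scalarizations. A component-wise version follows in the same way.

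We then study when the interchange matters. The level set bound is tight for quasiconvex families (Corollary~\ref{cor:convex}), and it becomes tight when applied to a sufficiently rich set of limits of the given functions (Theorem~\ref{thm:limits}). For weighted signomials, this gives a formula in terms of the Newton polytope (Theorem~\ref{thm:newton}). In particular, the weighted scalarization induced by $\sum_i(y_i-1/y_i)$ has quality $p$ although its level set bound is infinite, which settles the question about weighted scalarizations. Theorem~\ref{thm:homothetic} extends tightness from norms to all homothetic functions that have a finite bound or are definable in an o-minimal structure. Examples show that these hypotheses cannot be dropped.

Finally, Theorem~\ref{thm:degree} determines the degree that a polynomial scalarization needs in order to reach quality $1+\varepsilon$, for every objective decomposition. For fixed $p$ and bounded $\varepsilon$, its bounds match up to constant factors. For minimization, the best quality at degree $d$ is $1+\Theta(d^{-2})$, whereas the $d$-norm achieves only $p^{1/d}=1+\Theta(d^{-1})$. If some objective is maximized, no family of polynomials of bounded degree has finite quality.

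\section{Preliminaries}\label{sec:prelim}

We work in the model of \citet{HHRT}. Let $p\ge2$, let $[p]=\{1,\dots,p\}$, let $\Rp$ be the set of vectors with positive components, and let $\one=(1,\dots,1)$. Products, quotients, and the relations $\leqq$ and $<$ between vectors are understood component-wise.

An \emph{objective decomposition} $\Pi=(\MIN,\MAX)$ splits $[p]$ into the objectives to be minimized and those to be maximized. An \emph{instance} $(X,f)$ consists of a nonempty set $X$ and a map $f\colon X\to\Rp$ with compact image. For $u,y\in\Rp$, we denote by $u\odot y$ the point that is worse than $y$ by the factor $u_i$ in objective $i$:
\[
(u\odot y)_i:=\begin{cases}u_iy_i,& i\in\MIN,\\ y_i/u_i,& i\in\MAX.\end{cases}
\]
For fixed $y$, the map $u\mapsto u\odot y$ is a homeomorphism of $\Rp$.

\begin{definition}
Let $\alpha\ge1$. A solution $x$ \emph{$\alpha$-approximates} a solution $x'$ if $f(x)=u\odot f(x')$ with $u\leqq\alpha\one$. A set $P\subseteq X$ is an \emph{$\alpha$-approximation set} if each $x'\in X$ is $\alpha$-approximated by a member of $P$.
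\end{definition}

\begin{definition}
A \emph{scalarizing function} for $\Pi$ is a continuous function $s\colon\Rp\to\R$ with $s(u\odot y)<s(y)$ whenever $u<\one$. A \emph{scalarization} is a nonempty set $S$ of scalarizing functions. A solution is \emph{optimal for $s$} if it minimizes $s\circ f$, and \emph{$S$-supported} if it is optimal for some $s\in S$. An \emph{optimal solution set for $S$} is a subset of $X$ that contains an optimal solution for each $s\in S$.

The \emph{quality} $Q(S)\in[1,\infty]$ is the infimum of all $\alpha$ such that, in every instance, every optimal solution set for $S$ is an $\alpha$-approximation set.
\end{definition}

By continuity, $u\leqq v$ implies $s(u\odot y)\le s(v\odot y)$, and the inequality is strict if $u<v$. We measure sublevel sets as follows.

\begin{definition}
For a scalarizing function $s$, a point $y\in\Rp$, and $\delta\in[0,1]$, let
\[
\rho_\delta(s,y):=\sup\Big\{\max_{i}u_i \;\Big|\; u\in\Rp,\ u\geqq\delta\one,\ s(u\odot y)\le s(y)\Big\}\in[1,\infty].
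\]
The \emph{level set bound} of a scalarization $S$ is $B(S):=\sup_{y\in\Rp}\inf_{s\in S}\rho_0(s,y)$.
\end{definition}

As $\delta$ decreases to $0$, the value $\rho_\delta(s,y)$ increases to $\rho_0(s,y)$. If $s(u\odot y)\le s(y)$, then $s((\lambda u)\odot y)=s(y)$ for some $\lambda\ge1$ by the intermediate value theorem. Hence, $\rho_0(s,y)$ may also be computed over the level set through $y$. Thus, $B(S)$ is the quantity in Theorem~4.4 of \citet{HHRT}, which gives $Q(S)\le B(S)$.

For $\delta>0$, the value $\rho_\delta$ is governed by $p$ test points. Let $u^i(a,\delta)$ be the vector whose $i$-th component is $a$ and whose other components are $\delta$.

\begin{lemma}\label{lem:test}
Let $a>1$ and $\delta\in(0,1]$. Then $\rho_\delta(s,y)<a$ if and only if $s(u^i(a,\delta)\odot y)>s(y)$ for all $i\in[p]$.
\end{lemma}
\begin{proof}
If the inequality fails for some $i$, then $u^i(a,\delta)$ shows that $\rho_\delta(s,y)\ge a$. If it holds for all $i$, then, by continuity, it still holds with some $a'\in(1,a)$ in place of $a$. Every $u\geqq\delta\one$ with $u_i\ge a'$ satisfies $u\geqq u^i(a',\delta)$ and, hence, $s(u\odot y)>s(y)$. Therefore, $\rho_\delta(s,y)\le a'$.
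\end{proof}

We call a scalarizing function $t$ a \emph{limit} of a sequence $(s_n)$ of scalarizing functions if $g_n\circ s_n\to t$ pointwise for suitable strictly increasing functions $g_n\colon\R\to\R$.

\begin{lemma}\label{lem:limit}
Let $t$ be a limit of $(s_n)$, let $y\in\Rp$, and let $a>1$.
\begin{enumerate}
\item If $\rho_0(t,y)<a$ and $\delta\in(0,1]$, then $\rho_\delta(s_n,y)<a$ for all large $n$.
\item If $\rho_{\delta_n}(s_n,y)<a$ for all $n$, where $\delta_n\to0$, then $\rho_0(t,y)\le a$.
\end{enumerate}
\end{lemma}
\begin{proof}
In Statement~1, we have $\rho_\delta(t,y)<a$. The $p$ strict inequalities of Lemma~\ref{lem:test} thus hold for $t$. For large $n$, they hold for $g_n\circ s_n$ and, hence, for $s_n$.

For Statement~2, let $u\in\Rp$ with $\max_iu_i>a$, and choose $\lambda<1$ with $\lambda\max_iu_i\ge a$. For large $n$, we have $\lambda u\geqq\delta_n\one$, so $s_n((\lambda u)\odot y)>s_n(y)$. It follows that $t(y)\le t((\lambda u)\odot y)<t(u\odot y)$.
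\end{proof}

\section{The Quality of General Scalarizations}\label{sec:general}

In this section, $\Pi$ is an arbitrary objective decomposition. The level set bound can be written as
\[
B(S)=\sup_{y\in\Rp}\ \inf_{s\in S}\ \sup_{\delta\in(0,1]}\ \rho_\delta(s,y).
\]
It thus asks for one function that works for $y$ in all instances at once. An optimal solution set may rely on a different function in each instance, and the following theorem shows that this is the only loss.

\begin{theorem}[Exact Approximation Quality]\label{thm:exact}
Let $S$ be a scalarization for $\Pi$, and let
\[
\alpha^*:=\sup_{y\in\Rp}\ \sup_{\delta\in(0,1]}\ \inf_{s\in S}\ \rho_\delta(s,y).
\]
Then $Q(S)=\alpha^*$. More precisely:
\begin{enumerate}
\item If $\alpha^*<\infty$, then, in every instance, every optimal solution set $P$ for $S$ is an $(\alpha^*+\varepsilon)$-approximation set for all $\varepsilon>0$. If $f(P)$ is closed, then $P$ is an $\alpha^*$-approximation set.
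\item For every $\alpha$ with $1\le\alpha<\alpha^*$, there is an instance with $p+1$ solutions in which not even the set of all $S$-supported solutions is an $\alpha$-approximation set.
\end{enumerate}
\end{theorem}
\begin{proof}
For Statement~1, let $x'\in X$ and $y:=f(x')$, and write $f(x)=u(x)\odot y$ for $x\in X$. Since $f(X)$ is a compact subset of $\Rp$, there is $\delta\in(0,1]$ with $u(x)\geqq\delta\one$ for all $x\in X$. Choose $s\in S$ with $\rho_\delta(s,y)<\alpha^*+\varepsilon$, and let $x\in P$ be optimal for $s$. Then $s(u(x)\odot y)\le s(y)$, so $\max_iu_i(x)<\alpha^*+\varepsilon$. If $f(P)$ is closed, then it is compact. Thus, $\max_iu_i(x)$ attains its infimum over $P$, and this infimum is at most $\alpha^*$.

For Statement~2, choose $a'$ and $a$ with $\alpha<a'<a<\alpha^*$. There are $y$ and $\delta$ such that $\rho_\delta(s,y)\ge a$ for all $s\in S$. Define an instance with $X=\{x^0,\dots,x^p\}$ by
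\[
f(x^0):=y,\qquad f(x^i):=u^i(a',\delta/2)\odot y\quad\text{for } i\in[p].
\]
For each $s\in S$, Lemma~\ref{lem:test} yields an index $i$ with
\[
s(f(x^i))<s(u^i(a,\delta)\odot y)\le s(y).
\]
Hence, $x^0$ is not $S$-supported. Since $a'>\alpha$, none of $x^1,\dots,x^p$ $\alpha$-approximates $x^0$.
\end{proof}

In particular, the worst case does not depend on how ties between optimal solutions are broken.

\begin{remark}\label{rem:flip}
Let $\sigma$ be the flip of \citet{HHRT} that replaces $y_i$ by $1/y_i$ for all $i\in\MAX$. Then $\sigma(u\odot y)=u\,\sigma(y)$. So $s\circ\sigma$ is a scalarizing function for pure minimization, and $\rho_\delta(s\circ\sigma,\sigma(y))=\rho_\delta(s,y)$. Both $Q$ and $B$ are therefore invariant under flips. For $Q$, this recovers the invariance given by their transformation theorem.
\end{remark}

The argument extends to component-wise guarantees. Let $D$ be a relatively closed subset of $\Rp$ with $\one\in D$. Call $P\subseteq X$ a \emph{$D$-approximation set} if, for each $x'\in X$, there are $x\in P$ and $u\in D$ with $f(x)=u\odot f(x')$. The multi-factor approximations of \citet{BRTV} correspond to letting $D$ consist of all vectors below one of the admissible vectors of factors.

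\begin{proposition}\label{prop:multi}
The following statements about a scalarization $S$ are equivalent:
\begin{enumerate}
\item In every instance, every optimal solution set for $S$ with closed image is a $D$-approximation set.
\item In every finite instance, the $S$-supported solutions form a $D$-approximation set.
\item For each $y\in\Rp$ and each compact set $K\subseteq\Rp\setminus D$, some $s\in S$ satisfies $s(u\odot y)>s(y)$ for all $u\in K$.
\end{enumerate}
\end{proposition}
\begin{proof}
Statement~2 is a special case of Statement~1. Assume Statement~2, and let $y$ and $K$ be given. As $D$ is closed, each $u\in K$ satisfies $u>v$ for some $v\in\Rp\setminus D$. By compactness, finitely many such vectors $v^1,\dots,v^m$ suffice for all of $K$. In the instance with images $y,v^1\odot y,\dots,v^m\odot y$, the first solution is approximated only by itself. It is therefore optimal for some $s\in S$, and $s(y)\le s(v^j\odot y)<s(u\odot y)$ whenever $u>v^j$. This proves Statement~3.

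Now assume Statement~3. If $f(P)$ is closed and no member of $P$ approximates $x'$, then $K:=\{u\mid u\odot f(x')\in f(P)\}$ is compact and disjoint from $D$. Some $s\in S$ then strictly prefers $x'$ to all members of $P$, so $P$ is not an optimal solution set.
\end{proof}

We turn to conditions for $Q(S)=B(S)$. For pure minimization, the first one covers every family of quasiconvex scalarizing functions.

\begin{corollary}\label{cor:convex}
If $s\circ\sigma$ is quasiconvex for every $s\in S$, then $Q(S)=B(S)$.
\end{corollary}
\begin{proof}
The set $\{u\in\Rp\mid s(u\odot y)\le s(y)\}$ is convex and contains $\one$. Along with $u$, it thus contains $(1-\delta)u+\delta\one\geqq\delta\one$. This gives $\rho_\delta(s,y)\ge(1-\delta)\rho_0(s,y)$ for $\delta\in(0,1)$. By Theorem~\ref{thm:exact}, $B(S)\ge Q(S)\ge(1-\delta)B(S)$ for all such $\delta$.
\end{proof}

Without convexity, the level set bound can be repaired by passing to limits.

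\begin{theorem}\label{thm:limits}
Let $S$ and $T$ be scalarizations for $\Pi$. Assume that every member of $T$ is a limit of a sequence in $S$, and that every sequence in $S$ has a subsequence with a limit in $T$. Then $Q(S)=B(T)$.
\end{theorem}
\begin{proof}
Let $a>B(T)$, $y\in\Rp$, and $\delta\in(0,1]$. Some $t\in T$ satisfies $\rho_0(t,y)<a$, so Lemma~\ref{lem:limit} provides $s\in S$ with $\rho_\delta(s,y)<a$. Theorem~\ref{thm:exact} yields $Q(S)\le a$.

Conversely, let $a>Q(S)$ and $y\in\Rp$. By Theorem~\ref{thm:exact}, there are $s_n\in S$ with $\rho_{1/n}(s_n,y)<a$. A subsequence has a limit $t\in T$, and $\rho_0(t,y)\le a$ by Lemma~\ref{lem:limit}. Hence, $B(T)\le a$.
\end{proof}

Taking $T=S$ shows that the level set bound is tight whenever the functions in $S$ depend continuously on a parameter from a compact metric space.

\section{Weighted Scalarizations}\label{sec:weighted}

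The \emph{weighted scalarization} induced by a scalarizing function $s$ is $W(s):=\{s_w\mid w\in\Rp\}$, where $s_w(y):=s(wy)$. We write $\alpha(s):=Q(W(s))$ and $\beta(s):=B(W(s))$. Since $w(u\odot y)=u\odot(wy)$, we have
\begin{equation}\label{eq:shift}
\rho_\delta(s_w,y)=\rho_\delta(s,wy).
\end{equation}
For fixed $y$, the product $wy$ runs through all of $\Rp$. Hence,
\begin{equation}\label{eq:weighted}
\alpha(s)=\sup_{\delta\in(0,1]}\ \inf_{y\in\Rp}\rho_\delta(s,y),\qquad \beta(s)=\inf_{y\in\Rp}\rho_0(s,y),
\end{equation}
where the second identity is Lemma~5.2 of \citet{HHRT}. Their question is whether $\alpha(s)=\beta(s)$ always holds.

\subsection{Computing the Quality from the Newton Polytope}

A \emph{signomial} is a function $s(y)=\sum_{\nu\in E}c_\nu y^\nu$, where $E\subseteq\R^p$ is finite, $c_\nu\in\R\setminus\{0\}$, and $y^\nu=\prod_iy_i^{\nu_i}$. Additive constants do not affect optimal solutions, so we assume that $0\notin E$. The \emph{Newton polytope} of $s$ is the convex hull of $E$. For each nonempty face $F$ of it, including the polytope itself, let $s_F(y):=\sum_{\nu\in E\cap F}c_\nu y^\nu$. The description of limits by faces in the next proof is the classical one for toric varieties and exponential families \citep{Fulton,BN}.

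\begin{theorem}\label{thm:newton}
Let the signomial $s$ be a scalarizing function for $\Pi$. Then every $s_F$ is a scalarizing function for $\Pi$, and
\[
\alpha(s)=\min_F\ \beta(s_F),
\]
where $F$ runs through the nonempty faces of the Newton polytope of $s$.
\end{theorem}
\begin{proof}
Let $F$ be the face on which the linear form $\langle\cdot,v\rangle$ attains its maximum $h$, and let $w\in\Rp$. For $w^n:=(w_ie^{nv_i})_{i\in[p]}$, we have $e^{-nh}s_{w^n}\to(s_F)_w$ pointwise. In particular, $s_F(u\odot y)\le s_F(y)$ whenever $u\leqq\one$. If equality held for some $y$ and some $u<\one$, then $s_F$ would be constant on the full-dimensional box spanned by $y$ and $u\odot y$. Being analytic, it would be constant on $\Rp$, which contradicts the linear independence of distinct monomials. So $s_F$ is a scalarizing function, and every member of $T:=\bigcup_FW(s_F)$ is a limit of a sequence in $W(s)$.

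Now let $(w^n)$ be any sequence in $\Rp$. Define affine functions $\ell_n(\nu):=\sum_i\nu_i\ln w^n_i-h_n$, with $h_n$ chosen such that $\max_{\nu\in E}\ell_n(\nu)=0$. After passing to a subsequence, $\ell_n(\nu)$ converges in $[-\infty,0]$ for each $\nu\in E$. Let $E_0\neq\emptyset$ be the set of exponents with a finite limit, let $\bar\nu$ be its barycenter, and let $F$ be the face that contains $\bar\nu$ in its relative interior.

Since $F$ is a face, $E_0\subseteq F$. Conversely, $\bar\nu$ is a convex combination of all points of $E\cap F$ with positive coefficients. As $\ell_n(\bar\nu)$ is bounded and $\ell_n\le0$ on $E$, the sequence $\ell_n(\nu)$ is bounded for each $\nu\in E\cap F$. Hence, $E_0=E\cap F$.

The restrictions of affine functions to $E_0$ form a linear, and thus closed, subspace of $\R^{E_0}$. So there are $w\in\Rp$ and $h\in\R$ with $\ell_n(\nu)\to\sum_i\nu_i\ln w_i-h$ for all $\nu\in E_0$. It follows that $e^{h-h_n}s_{w^n}\to(s_F)_w$ pointwise. Theorem~\ref{thm:limits} now gives $\alpha(s)=B(T)$, and $B(T)=\min_F\beta(s_F)$ by \eqref{eq:shift} and \eqref{eq:weighted}.
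\end{proof}

The level set bound $\beta(s)$ is only one of the terms in this minimum, and it need not be the smallest.

\begin{example}\label{ex:sinh}
Consider pure minimization, $q>0$, and $s(y)=\sum_{i}(y_i^q-y_i^{-q})$. The Newton polytope is a cross-polytope, and $s_F(y)=\sum_{i\in I}y_i^q-\sum_{j\in J}y_j^{-q}$, where $I$ and $J$ are disjoint or $I=J=[p]$. If $J$ contains an index $j$, then letting $y_j\to0$ compensates for any increase in another component. If $J=\emptyset$ and $I\ne[p]$, then some component does not occur. In both cases, $\beta(s_F)=\infty$. The remaining face gives $s_F(y)=\sum_iy_i^q$, with $\rho_0(s_F,y)=(\sum_iy_i^q)^{1/q}/\min_iy_i$. Therefore,
\[
\alpha(s)=p^{1/q}\qquad\text{and}\qquad\beta(s)=\infty.
\]
By Remark~\ref{rem:flip}, the level set bound fails to be tight for weighted scalarizations under every objective decomposition.
\end{example}

\subsection{Tightness Results for Homothetic Weighted Scalarizations}

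The level sets in Example~\ref{ex:sinh} change their shape from one level to the next. We call $s$ \emph{homothetic} if this does not happen, that is, if $s(y)\le s(y')$ implies $s((\lambda\one)\odot y)\le s((\lambda\one)\odot y')$ for all $\lambda>0$. For pure minimization and for pure maximization, every positively homogeneous function is homothetic.

We call $s$ \emph{tame} if it is definable in an o-minimal expansion of the real field. Semialgebraic functions are tame, and so is every function given by a finite expression in arithmetic operations, $\max$, $\min$, real powers, $\exp$, and $\ln$ \citep{Wilkie}. We use only the following fact: a set defined by finitely many equations and inequalities between compositions of a tame function with rational maps has finitely many connected components \citep[Chapter~3]{vdD}.

\begin{theorem}\label{thm:homothetic}
Let $s$ be a homothetic scalarizing function for $\Pi$. If $\beta(s)<\infty$, or if $s$ is tame, then $\alpha(s)=\beta(s)$.
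\end{theorem}
\begin{proof}
By Remark~\ref{rem:flip}, we may assume that $\MAX=\emptyset$. Since $\alpha(s)\le\beta(s)$, it suffices to show that $\beta(s)\le a$ for every real $a>\alpha(s)$. Fix $y^0\in\Rp$, chosen with $\rho_0(s,y^0)<\infty$ if $\beta(s)<\infty$, and let
\[
G_\delta:=\{y\in\Rp\mid s(y)=s(y^0),\ \rho_\delta(s,y)<a\}\qquad\text{for }\delta\in(0,1].
\]
Homothety gives $\rho_\delta(s,\lambda y)=\rho_\delta(s,y)$ for $\lambda>0$, and every ray $\{\lambda y\mid\lambda>0\}$ meets the level set through $y^0$. So each $G_\delta$ is nonempty by \eqref{eq:weighted}. Moreover, $G_\delta$ shrinks as $\delta$ decreases.

We claim that some $G_\delta$ lies in a compact subset of $\Rp$. Given the claim, choose $y^n\in G_{1/n}$. Along a subsequence, $y^n\to\bar y\in\Rp$ and, thus, $s_{y^n}\to s_{\bar y}$ pointwise. By \eqref{eq:shift}, $\rho_{1/n}(s_{y^n},\one)<a$. Lemma~\ref{lem:limit} then yields $\beta(s)\le\rho_0(s_{\bar y},\one)\le a$.

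We first prove the claim for $\beta(s)<\infty$, with $\delta=1/2$. The set $G_{1/2}$ is bounded by the choice of $y^0$. Suppose that a sequence $(z^n)$ in $G_{1/2}$ converges to a point $z$ with $z_j=0$ for some $j$. Fix $m$ so large that $z^m>z/2$. Since $z_j=0$, the points $u^j(a,\tfrac12)\,z^n$ converge to $z/2$. For large $n$, we obtain
\[
s\big(u^j(a,\tfrac12)\,z^n\big)<s(z^m)=s(z^n),
\]
which contradicts Lemma~\ref{lem:test}. So the closure of $G_{1/2}$ is a compact subset of $\Rp$.

Now let $s$ be tame, set $\delta:=a^{-2}$, and define $\operatorname{dist}(y,y'):=\max_i|\ln(y_i'/y_i)|$. Let $y,y'\in G_\delta$ with $\operatorname{dist}(y,y')\le2\ln a$. Then $y'/y\geqq\delta\one$ and $s(y')=s(y)$, so $\max_iy_i'/y_i\le\rho_\delta(s,y)<a$. The same holds with $y$ and $y'$ exchanged, so $\operatorname{dist}(y,y')<\ln a$. Thus, the continuous function $\operatorname{dist}(y,\cdot)$ omits the value $\ln a$ on $G_\delta$, and it stays below $\ln a$ on the connected component of $y$. By Lemma~\ref{lem:test} and tameness, $G_\delta$ has finitely many components. It is therefore bounded with respect to $\operatorname{dist}$, which proves the claim.
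\end{proof}

As a consequence, the formula that \citet[Theorem~5.5]{HHRT} prove for norms does not depend on the triangle inequality.

\begin{corollary}
Let $s$ be a scalarizing function for pure minimization with $s(\lambda y)=\lambda s(y)$ for all $\lambda>0$, and let $\gamma_i:=\lim_{\delta\to0}s(u^i(1,\delta))$. If all $\gamma_i$ are positive, then $\alpha(s)=s(1/\gamma_1,\dots,1/\gamma_p)$. If some $\gamma_i$ is zero and $s$ is tame, then $\alpha(s)=\infty$.
\end{corollary}
\begin{proof}
We have $s>0$ because $2s(y)=s(2y)>s(y)$. By monotonicity and homogeneity, $\gamma_i=\inf_{z}s(z)/z_i$. Hence, $\rho_0(s,y)=s(y)/m$ with $m:=\min_i\gamma_iy_i$, which is infinite if some $\gamma_i$ vanishes. Otherwise, $y\geqq m\,(\one/\gamma)$ gives $s(y)/m\ge s(\one/\gamma)$, with equality at $y=\one/\gamma$. Now apply \eqref{eq:weighted} and Theorem~\ref{thm:homothetic}.
\end{proof}

The next two examples, both for pure minimization, delimit Theorem~\ref{thm:homothetic}. In each of them, $t(y):=\max_iy_i$ is a limit of a sequence in $W(s)$. Since $\rho_0(t,\one)=1$, Lemma~\ref{lem:limit}, \eqref{eq:shift}, and \eqref{eq:weighted} then give $\alpha(s)=1$.

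\begin{example}[Homothety alone is not sufficient]
Let
\[
s(y):=\min_{m\in\{1,2,\dots\}}\ \max\big\{2^{m^2}y_1,\ 2^{-m^2}y_2,\ y_3,\dots,y_p\big\}.
\]
Locally, only finitely many $m$ are relevant, so $s$ is a positively homogeneous scalarizing function. Let $w^n:=(2^{-n^2},2^{n^2},1,\dots,1)$. In $s(w^ny)$, the term with $m=n$ equals $t(y)$, and all other terms are at least $2^{2n-1}\min\{y_1,y_2\}$. So $s_{w^n}\to t$ and $\alpha(s)=1$. On the other hand, $s(w^n)\le1$ for all $n$. By homogeneity, all sublevel sets through points of $\Rp$ are unbounded, so $\beta(s)=\infty$.
\end{example}

\begin{example}[Homothety cannot be dropped]
Let $c>1$ and $\mu(y):=\min_iy_i$, and consider the semialgebraic scalarizing function
\[
s(y):=\min\big\{t(y),\ t(y)/c+\mu(y)+\mu(y)^2\big\}.
\]
Since $s(ny)/n\to t(y)$, we have $\alpha(s)=1$. Further, $s\ge t/c$, and $s(u^i(r,\delta))\to r/c$ as $\delta\to0$ for each $r>0$. Hence, $\rho_0(s,y)=c\,s(y)/\mu(y)\ge c$, with equality at $y=\one$. Thus, $\beta(s)=c$ is finite and $s$ is tame, but the bound is not tight.
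\end{example}

\section{Polynomial Scalarizations}\label{sec:poly}

By Remark~\ref{rem:flip}, the same qualities can be achieved for all objective decompositions. Flips do not preserve polynomials, however. In this section, we determine what it costs to achieve a given quality with polynomials.

\begin{definition}
For $\varepsilon>0$ and $R>1$, let $d_\Pi(\varepsilon,R)$ be the least $d$ for which there is a scalarization $S$ for $\Pi$, consisting of polynomials of degree at most $d$, such that every optimal solution set for $S$ is a $(1+\varepsilon)$-approximation set in every instance with $f(X)\subseteq[1,R]^p$. Further, let
\[
h_\Pi(R):=\begin{cases}1,&|\MAX|=0,\\ \ln R,&|\MAX|=1,\\ \sqrt R,&|\MAX|\ge2.\end{cases}
\]
\end{definition}

\begin{theorem}[Degree of Polynomial Scalarizations]\label{thm:degree}
There are absolute constants $c,C>0$ such that, for all $p\ge2$, all $\Pi$, all $\varepsilon>0$, and all $R\ge6(1+\varepsilon)^2$,
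\[
\frac{c}{1+\varepsilon}\cdot\frac{h_\Pi(R)}{\sqrt\varepsilon}\ \le\ d_\Pi(\varepsilon,R)\ \le\ C\,\sqrt{1+\varepsilon}\,\ln p\cdot\frac{h_\Pi(R)}{\sqrt\varepsilon}.
\]
The upper bound is achieved by a weighted scalarization, which does not depend on $R$ if $\MAX=\emptyset$. The lower bound holds even if only the set of all $S$-supported solutions has to be a $(1+\varepsilon)$-approximation set.
\end{theorem}
\begin{proof}
We start with the upper bound. Let $N:=(1+\varepsilon)/\varepsilon$. For $i\in\MIN$, set $N_i:=N$ and $\tau_i(y):=N(1-y_i)$. For $i\in\MAX$, set $N_i:=RN$ and $\tau_i(y):=N(y_i-1)$. We construct strictly increasing polynomials $\varphi_i\colon\R\to\R$ with $\varphi_i(0)=0$ and
\begin{equation}\label{eq:phi}
-\varphi_i(-1)>\sum_{j\ne i}\varphi_j(N_j)\qquad\text{for all }i\in[p].
\end{equation}
To this end, we use the polynomials $\varphi_{N,H}$ of Lemma~\ref{lem:steep} in the appendix.
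\begin{itemize}
\item If $|\MAX|\ne1$, let $\varphi_i:=\varphi_{N_i,p}$. Then \eqref{eq:phi} holds since $p>p-1$, and $\deg\varphi_i\le\sqrt{N_i}\,(11+2\ln p)$.
\item If $\MAX=\{k\}$, let $\varphi_k:=pR\cdot\varphi_{RN,1/R}$ and $\varphi_i:=\varphi_{N,2pR}$ for $i\ne k$. Then \eqref{eq:phi} holds for $i=k$ since $p>p-1$, and for $i\neq k$ since $2pR>pR+p-2$. All degrees are at most $\sqrt N\,(11+2\ln(2pR))$.
\end{itemize}
In either case, $s(y):=-\sum_i\varphi_i(\tau_i(y))$ is a scalarizing function for $\Pi$ whose degree obeys the claimed bound, and $s(\one)=0$. At the point $u^i(1+\varepsilon,1/R)\odot\one$, we have $\tau_i\le-1$ and $\tau_j\le N_j$ for $j\ne i$. So $s$ is positive there by \eqref{eq:phi}. Lemma~\ref{lem:test} and \eqref{eq:shift} give
\begin{equation}\label{eq:polyrho}
\rho_{1/R}(s_{\one/y},y)=\rho_{1/R}(s,\one)<1+\varepsilon\qquad\text{for all }y\in\Rp.
\end{equation}
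Let $f(X)\subseteq[1,R]^p$, $x'\in X$, and $y:=f(x')$. Every image has the form $u\odot y$ with $u\geqq\one/R$. By \eqref{eq:polyrho}, every optimal solution for $s_{\one/y}$ thus $(1+\varepsilon)$-approximates $x'$. Hence, $W(s)$ has the required property.

\medskip

For the lower bound, number the objectives such that $2\in\MAX$ if $|\MAX|\ge1$, and also $1\in\MAX$ if $|\MAX|\ge2$. Let $b:=3+\varepsilon$. For $i\in\{1,2\}$, we now define
\begin{align*}
\ell_i(\xi)&:=4+4\varepsilon(b-\xi), & N_i&:=1/(2\varepsilon) &&\text{if }i\in\MIN,\\
\ell_i(\xi)&:=1+\varepsilon\xi, & N_i&:=R/(2\varepsilon) &&\text{if }i\in\MAX.
\end{align*}
In both cases, a larger $\xi$ gives a better objective value. Since $R\ge6(1+\varepsilon)^2$, the function $\ell_i$ maps $[0,b+N_i]$ into $[1,R]$ and $[1,b+N_i]$ into $(1,R)$. The value $\ell_i(1)$ is worse than $\ell_i(b)$ by the factor $(1+\varepsilon)^2$ if $i\in\MIN$, and by the factor $(1+3\varepsilon+\varepsilon^2)/(1+\varepsilon)$ if $i\in\MAX$. Both factors exceed $1+\varepsilon$.

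Let $\ell(\xi_1,\xi_2):=(\ell_1(\xi_1),\ell_2(\xi_2),2,\dots,2)\in\R^p$ and
\[
y:=\ell(b,b),\qquad z^1:=\ell(1,b+N_2),\qquad z^2:=\ell(b+N_1,1).
\]
For $\lambda<1$ close to $1$, consider the instance with the three images $y$, $(\lambda\one)\odot z^1$, and $(\lambda\one)\odot z^2$. These lie in $[1,R]^p$, and the first solution is $(1+\varepsilon)$-approximated only by itself. If the $S$-supported solutions form a $(1+\varepsilon)$-approximation set, this solution is optimal for some $s\in S$. Then $s(y)\le s((\lambda\one)\odot z^j)<s(z^j)$ for $j=1,2$. Thus, $v:=-s\circ\ell$ satisfies the hypotheses of Lemma~\ref{lem:corner} in the appendix, and
\[
\deg s\ \ge\ \frac{\sqrt{N_1}}{310\,b}\Big(1+\frac12\ln\frac{N_2}{N_1}\Big)
=\frac{1}{310\,(3+\varepsilon)\sqrt{2\varepsilon}}\cdot
\begin{cases}1,&|\MAX|=0,\\ 1+\frac12\ln R,&|\MAX|=1,\\ \sqrt R,&|\MAX|\ge2.\end{cases}
\]
This is the claimed bound.
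\end{proof}

For positive integer objective values with $n$ bits, any fixed quality greater than one thus requires degree $\Theta(1)$, $\Theta(n)$, or $\Theta(2^{n/2})$ in the three cases. For instances with unrestricted values, we obtain the following.

\begin{corollary}\label{cor:poly}
Let $p\ge2$ be fixed.
\begin{enumerate}
\item If $\MAX=\emptyset$, then the infimum of $Q(S)$ over all scalarizations $S$ consisting of polynomials of degree at most $d$ is $1+\Theta(d^{-2})$ as $d\to\infty$.
\item If $\MAX\ne\emptyset$, then $Q(S)=\infty$ for every scalarization $S$ consisting of polynomials of bounded degree. The set $S^*$ of all polynomial scalarizing functions for $\Pi$ satisfies $Q(S^*)=1$ and $B(S^*)=\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
Statement~1 follows from Theorem~\ref{thm:degree} with $\varepsilon\le1$, because the scalarization constructed there does not depend on $R$. The first claim of Statement~2 follows from the lower bound by letting $R\to\infty$. Since \eqref{eq:polyrho} can be achieved for all $\varepsilon>0$ and all large $R$, Theorem~\ref{thm:exact} gives $Q(S^*)=1$. Finally, $W(s)$ has bounded degree for each $s\in S^*$. So $\rho_0(s,y)\ge\beta(s)\ge\alpha(s)=\infty$ for all $y$.
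\end{proof}

\section{Discussion and Conclusion}

The approximation quality of a scalarization is determined by its truncated sublevel sets or, equivalently, by instances with $p+1$ solutions. The level set bound of \citet{HHRT} overlooks scalarizing functions that arise only as limits. This causes no loss for quasiconvex families, for compact families, or for weighted homothetic functions that are tame or have a finite bound. It causes an infinite loss for functions as simple as $\sum_i(y_i-1/y_i)$. Minimization and maximization are equivalent for unrestricted scalarizing functions, but for polynomials there are three regimes, depending on whether zero, one, or several objectives are maximized.

Some questions remain open. The bounds in Theorem~\ref{thm:degree} differ by a factor of order $\ln p$, and they drift apart for large $\varepsilon$. It would also be interesting to extend Theorem~\ref{thm:newton} from signomials to all tame functions. Finally, the degree is only one measure of how hard a scalarized problem is. Our results exclude polynomials of bounded degree as an answer to the question of \citet{HHRT} about tractable scalarizations for maximization, but they do not settle that question in the sense of computational complexity.

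\appendix
\section{Two Bounds for Monotone Polynomials}

The first lemma combines the Fej\'er kernel with the fast growth of the Chebyshev polynomials $T_m$ outside $[-1,1]$. The latter is a standard way of saving a square root in the degree; see, e.g., \citet{SV}.

\begin{lemma}\label{lem:steep}
For all $N\ge1$ and $H>0$, there is a strictly increasing polynomial $\varphi=\varphi_{N,H}\colon\R\to\R$ with $\varphi(0)=0$, $\varphi(N)\le1$, and $\varphi(-1)\le-H$. Its degree is at most $8\sqrt{NH}+1$ if $H\le1$, and at most $\sqrt N\,(11+2\ln H)$ if $H>1$.
\end{lemma}
\begin{proof}
For integers $n\ge1$ and $m\ge0$, let
\[
F(x):=\frac{1-T_n(1-2x)}{2n^2x},\qquad \varphi(\tau):=\frac{n^2}{2}\int_0^{\tau/N}F(x)^2\,T_m(1-2x)^2\,dx.
\]
Then $F$ is a polynomial of degree $n-1$, and $\varphi$ is a strictly increasing polynomial of degree $2n+2m-1$ with $\varphi(0)=0$. We have
\[
F(\sin^2\theta)=\frac{\sin^2(n\theta)}{n^2\sin^2\theta}\qquad\text{and}\qquad F(-\sinh^2\theta)=\frac{\sinh^2(n\theta)}{n^2\sinh^2\theta}.
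\]
Hence, $0\le F(x)\le\min\{1,1/(n^2x)\}$ for $x\in(0,1]$, and $F(x)\ge1$ for $x\le0$. Since $|T_m|\le1$ on $[-1,1]$,
\[
\varphi(N)\le\frac{n^2}{2}\int_0^\infty\min\{1,(n^2x)^{-2}\}\,dx=1.
\]
For $x\in[-\frac1N,-\frac1{2N}]$, the number $z:=1-2x$ is at least $1+1/N$, and
\[
T_m(z)\ge\tfrac12\big(z+\sqrt{z^2-1}\big)^m\ge\tfrac12\big(1+1/\sqrt N\big)^m\ge\tfrac12\,2^{m/\sqrt N}.
\]
Integrating over this interval gives $-\varphi(-1)\ge\frac{n^2}{16N}\,4^{m/\sqrt N}$. If $H\le1$, choose $n=\lceil4\sqrt{NH}\rceil$ and $m=0$. Otherwise, choose $n=\lceil4\sqrt N\rceil$ and $m=\lceil\sqrt N\ln H\rceil$.
\end{proof}

The second lemma limits how sharply a level curve of a monotone polynomial can turn. Its proof bounds the coefficients of a double expansion in each variable separately and then combines the two bounds. This idea comes from the theorem of \citet{Bernstein} on separately analytic functions; see also \citet{JP}.

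\begin{lemma}\label{lem:corner}
Let $b\ge1$ and $N_1,N_2>0$. Let $v$ be a real polynomial of degree $d$ in two variables that is nondecreasing in each variable on $[0,b+N_1]\times[0,b+N_2]$ and satisfies
\[
v(b,b)>\max\{v(1,b+N_2),\ v(b+N_1,1)\}.
\]
Then
\[
d\ \ge\ \frac{\sqrt{N_1}}{310\,b}\Big(1+\frac12\ln\frac{N_2}{N_1}\Big).
\]
\end{lemma}
\begin{proof}
The map $J(\zeta):=(\zeta+1)^2/(4\zeta)$ sends the unit circle onto $[0,1]$. We first recall a classical growth estimate: a univariate polynomial $g$ of degree at most $d$ with $|g|\le M$ on $[0,N]$ satisfies
\begin{equation}\label{eq:growth}
|g(z)|\le M\exp\big(2d\sqrt{|z|/N}\big)\qquad\text{for all }z\in\mathbb{C}.
\end{equation}
Indeed, write $z=NJ(\zeta)$ with $|\zeta|\ge1$. Since $\zeta^{-d}g(NJ(\zeta))$ is a polynomial in $1/\zeta$, the maximum principle gives $|g(z)|\le M|\zeta|^d$. Moreover,
\[
\frac{|z|}{N}\ge\frac{(|\zeta|-1)^2}{4|\zeta|}=\sinh^2\big(\tfrac12\ln|\zeta|\big)\ge\big(\tfrac12\ln|\zeta|\big)^2,
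\]
which proves \eqref{eq:growth}.

By the hypotheses, $v(0,0)<v(b,b)$, so $d\ge1$, and we may normalize to $v(0,0)=0$ and $v(b,b)=1$. By monotonicity, $0\le v\le1$ on both $[0,b+N_1]\times[0,1]$ and $[0,1]\times[0,b+N_2]$. Let $\kappa_i:=d/\sqrt{N_i}$, and consider the Laurent polynomial
\[
V(\zeta,\eta):=v(J(\zeta),J(\eta))=\sum_{j,k\in\mathbb{Z}}c_{jk}\,\zeta^j\eta^k.
\]
Let $r_1\ge1$. If $|\zeta|=r_1^{\pm2}$ and $|\eta|=1$, then $|J(\zeta)|\le r_1^2$ and $J(\eta)\in[0,1]$. Applying \eqref{eq:growth} to $v(\cdot,J(\eta))$ on $[0,N_1]$ gives $|V(\zeta,\eta)|\le e^{2\kappa_1r_1}$. By Cauchy's estimate, $|c_{jk}|\le e^{2\kappa_1r_1}r_1^{-2|j|}$. In the same way, $|c_{jk}|\le e^{2\kappa_2r_2}r_2^{-2|k|}$ for $r_2\ge1$. The geometric mean of these bounds is
\begin{equation}\label{eq:coeff}
|c_{jk}|\le e^{\kappa_1r_1+\kappa_2r_2}\,r_1^{-|j|}\,r_2^{-|k|}.
\end{equation}

Next, we show that $\Delta:=v(b,b)-v(b,0)\in[0,1]$ satisfies
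\begin{equation}\label{eq:Delta}
\Delta\le300\,b\,\kappa_2\,e^{8b\kappa_1}.
\end{equation}
If $\kappa_2>1/(8b)$, the right-hand side exceeds $1$. Otherwise, we use \eqref{eq:coeff} with $r_1=8b$ and $r_2=1/\kappa_2$. We have $J(-1)=0$, and $J(\zeta_0)=b$ for some $\zeta_0\in[1,4b]$. In $\Delta=V(\zeta_0,\zeta_0)-V(\zeta_0,-1)$, the terms with $k=0$ cancel. Since $4b\kappa_2\le\frac12$, we obtain
\[
\Delta\le e^{8b\kappa_1+1}\sum_{j\in\mathbb{Z}}2^{-|j|}\sum_{k\ne0}2\,(4b\kappa_2)^{|k|}\le e^{8b\kappa_1+1}\cdot3\cdot32\,b\,\kappa_2,
\]
and \eqref{eq:Delta} follows from $96e<300$.

Finally, the polynomial $g(\tau):=1-v(b+\tau,0)$ satisfies $0\le g\le\Delta$ on $[0,N_1]$ and $g(-b)=1$. By \eqref{eq:growth} and \eqref{eq:Delta},
\[
1\le\Delta\,e^{2\kappa_1\sqrt b}\le300\,b\,\kappa_2\,e^{10b\kappa_1}.
\]
Multiplying by $\kappa_1/\kappa_2=\sqrt{N_2/N_1}$ and using $x\le e^{x-1}$ gives
\[
\sqrt{N_2/N_1}\le300\,b\,\kappa_1\,e^{10b\kappa_1}\le e^{310b\kappa_1-1}.
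\]
Taking logarithms proves the claim.
\end{proof}

\end{document}
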